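# Exact Maximum Matching in General Graphs in Sublinear Time on Low-Diameter CONGEST Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized CONGEST algorithm that computes a maximum cardinality matching of an arbitrary connected $n$-node graph of diameter $D$ in $\tilde O(n^{1-1/440}D^{1/55})$ rounds, with high probability. For every fixed $\gamma>0$, this is polynomially sublinear in $n$ whenever $D\le n^{1/8-\gamma}$. The best previous worst-case bound for general graphs was $\tilde O(n)$, even at logarithmic diameter. The algorithm combines an algebraic method that performs many Hopcroft–Karp phases at once with a combinatorial method that constructs an augmenting path of any length in sublinear time on such networks.

## 1 Introduction and Related Work

A matching of a graph $G=(V,E)$ is a set of edges without common endpoints. We write $\nu(G)$ for the largest size of a matching. By Berge's theorem, a matching is maximum exactly when it has no augmenting path, and Edmonds [Edm65] showed how to find such a path in the presence of odd cycles. His search is sequential, and the path may have $\Omega(n)$ edges. This paper asks whether a network of small diameter must therefore spend linear time on the problem.

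**Distributed maximum matching:** We use the CONGEST model [Pel00]. The connected input graph is also the communication network, and it has $n$ nodes and diameter $D$. In each synchronous round, $O(\log n)$ bits can cross each edge in each direction. At the end, every node must know its mate, if it has one.

**Our contribution:** We show that linear time is not needed.

**Theorem 1.1.** *There is a randomized CONGEST algorithm that, with high probability, computes a maximum cardinality matching and the Gallai–Edmonds decomposition of any connected graph in $\tilde O(n^{1-1/440}D^{1/55})$ rounds.*

The bound is $n^{1-\Omega(1)}$ for $D\le n^{1/8-\Omega(1)}$, and it gives no improvement for $D\ge n^{1/8}$. We have not optimized the exponent, which remains far from the known lower bound of $\tilde\Omega(\sqrt n+D)$ [AKO18].

**Exact distributed algorithms:** Ahmadi, Kuhn and Oshman [AKO18] solved the bipartite case in $\tilde O(\nu(G))$ rounds. For general graphs, Ahmadi and Kuhn [AK20] showed how to detect an augmenting path of length $\ell$ in $O(\ell)$ rounds, and they proposed this as a route to an exact algorithm. Following that route, Kitamura and Izumi [KI22] obtained $\tilde O(\nu(G)^{3/2})$ rounds, and Izumi, Kitamura and Yamaguchi [IKY24] obtained $\tilde O(\nu(G))$ rounds. The latter paper names sublinear time as a next goal.

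Sublinear bounds were known for restricted inputs. The flow algorithm of Forster et al. [FGL+21] gives one for sufficiently sparse bipartite graphs of small diameter, and an $\tilde O(D^2)$ bound for planar networks is reported in [Sen26].

**Approximation algorithms:** A $(1-\varepsilon)$-approximate matching of a general graph can be found in $\mathrm{poly}(1/\varepsilon,\log n)$ rounds [FMU22], and in fact in $\tilde O(\varepsilon^{-4})$ rounds [IKY25]. We use this as our starting point.

**Additional related work:** We use the primal–dual description of shortest augmenting paths due to Gabow [Gab17]. Lemma 3.1(c) is a form of the tenacity rule of Micali and Vazirani [MV80] and of the minimum outgoing edge theorem of [IKY24]. The timing of our signals in Section 3 is that of the flows in [AK20]. Section 4 uses random Tutte matrices [Lov79], evaluated in the style of network coding [CLL13]. Searching in advance from sampled vertices goes back to Ullman and Yannakakis [UY91].

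**Mathematical notation:** The mate of $v$ in the current matching $M$ is $v'$. The *length* of an alternating path is its number of **non-matching** edges. An *even path* to $v$ is an alternating path from a free vertex to $v$ with an even number of edges. We write $\partial S$ for the set of edges leaving $S$, and $\oplus$ for symmetric difference. The *tree path* of a non-tree edge is the path between its ends in the tree, and the edge *covers* the edges of that path. Running times and correctness hold with high probability throughout. We assume that $n$ is large, and we omit rounding where it is immaterial.

## 2 Outline of Our Approach

The theorem follows from two lemmas.

**Lemma 2.1.** *For every integer $j\ge\log n$, a matching of size at least $\nu(G)-2j^9$ can be computed in $\tilde O(n/j+j^{32}D^4)$ rounds.*

**Lemma 2.2.** *Let $\alpha\ge\log n$ satisfy $\alpha^{44}D^8\le n$. Given any matching, in $\tilde O(n/\alpha)$ rounds one can either construct an augmenting path, or conclude that there is none and identify all vertices that have an even path.*

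*Proof of Theorem 1.1.* A BFS provides $n$ and an upper bound on $D$ within a factor two. Let $j=\lfloor(n/D^8)^{1/440}\rfloor$. If $j<\log n$, the algorithm of [IKY24] meets the bound. Otherwise, apply Lemma 2.1, and then apply Lemma 2.2 with $\alpha=j^{10}$ at most $2j^9+1$ times. Since $j^{32}D^4\le\sqrt n$, the total is $\tilde O(n/j)$.

The last call identifies the vertices missed by some maximum matching. These vertices, their other neighbors, and the remaining vertices form the Gallai–Edmonds decomposition. ∎

### 2.1 Beating Linear Time: The Challenges

**Many paths:** When $k$ augmentations remain, a shortest augmenting path may have length $n/k$. Finding the paths one at a time, each in time proportional to its length, then costs $\Omega(n)$ rounds.

We instead find $j$ nearly shortest paths in about the time of one. Dual variables shift the degrees in a polynomial Tutte matrix, so that each vertex handles only a short window of coefficients. To make this work with blossoms, we return to a slightly earlier moment of Edmonds' search and contract the blossoms that exist at that moment. The resulting paths are not exactly shortest. We restore the monotonicity of the Hopcroft–Karp analysis [HK73] by subdividing a few edges.

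**One long path:** For directed reachability, one can concatenate precomputed searches from sampled vertices. Alternating reachability is not transitive, because a concatenation may leave a blossom through the edge by which it entered.

We use precomputed searches only to propose paths, and we compare our progress with that of a slow reference process. Either that process makes a large structural change, or some proposal reaches a vertex that the process would reach only much later. Small blossoms are handled by an exchange argument. Each large blossom gets its own precomputation, for a matching whose free vertex lies in that blossom.

### 2.2 Known Tools

Our auxiliary graphs are *hosted* by the network. This means that each vertex is simulated by a node, and each edge is internal to a node or runs along a link, with $O(1)$ edges per link. The *congestion* of an algorithm is the largest total number of messages it sends over one edge.

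* **(T1)** Polynomially many algorithms, each of running time at most $t$ and with total congestion $c$, can be run together in $\tilde O(t+c)$ rounds [Gha15].
* **(T2)** In a hosted graph with $O(n)$ vertices, the following take $\tilde O(\sqrt n+D)$ rounds: finding the components of a subgraph, rooting a forest, and aggregating over components, subtrees and root paths [GZ22]. The same bound follows for centroid decompositions. It also follows for finding, for each tree edge, the covering edge of least key: assign each non-tree edge to the first centroid on its tree path, and take subtree minima toward that centroid.
* **(T3)** In such a graph, directed distances from a set of sources take $\tilde O(\sqrt{nD})$ rounds, for polynomially bounded nonnegative integer weights [FN18]. A zero-weight copy of a BFS tree serves as a common source.
* **(T4)** Given $\ell$, in $O(\ell)$ rounds one can find a set of disjoint augmenting paths of length at most $\ell$. The set is nonempty if such a path exists [AK20, IKY24].
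* **(T5)** A $(1-\varepsilon)$-approximate matching takes $\tilde O(\varepsilon^{-4})$ rounds [IKY25].

## 3 Edmonds' Search with Low Congestion

### 3.1 The Primal–Dual Search

Suppose that $M$ has exactly one free vertex $\rho$. The search grows a tree $T$ rooted at $\rho$. A matched pair $aa'$ is *attached* by a non-matching edge $ua$: the *upper* vertex $a$ becomes a child of $u$, and the *lower* vertex $a'$ becomes a child of $a$.

Vertices of $T$ are *outer* or *inner*. The outer vertices are partitioned into *blossoms*, which are subtrees of $T$. The top vertex of a blossom is its *base*. Initially $\rho$ is outer, with $\mathrm{lev}(\rho)=\mathrm{ev}(\rho)=0$, and all other labels are infinite. Put $\mathrm{vol}(uv)=\mathrm{ev}(u)+\mathrm{ev}(v)+1$.

As a time $\theta$ increases from $0$, two kinds of events occur. Growing has priority, and ties are broken by identifiers.

* *Grow.* If $u$ is outer, $a\notin T$ is adjacent to $u$, and $\theta=\mathrm{ev}(u)+1$, attach $aa'$. Make $a$ inner and $\{a'\}$ a blossom, and set $\mathrm{lev}(a)=\mathrm{lev}(a')=\mathrm{ev}(a')=\theta$.
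* *Shrink.* If an edge $e$ joins different blossoms and $2\theta=\mathrm{vol}(e)$, merge all blossoms and inner vertices on its tree path. Each such inner vertex $a$ becomes outer, with $\mathrm{ev}(a)=2\theta-\mathrm{lev}(a)$.

Every singleton and every blossom $S$ has a variable $y_S$, initially zero. It increases at rate one while $S$ is a current blossom, and it decreases at rate one while $S$ is an inner vertex. Thus $Y_v=\sum_{S\ni v}y_S$ equals $\theta-\mathrm{ev}(v)$ for outer $v$, equals $\mathrm{lev}(v)-\theta$ for inner $v$, and is zero outside $T$.

Put $y(e)=\sum_{S:e\in\partial S}y_S$. The *slack* of $e$ is $\mathrm{sl}(e)=[e\notin M]-y(e)$. We use the standard invariants of this search [Gab17]:

* **(E1)** All slacks are nonnegative. They are zero on $M$, on $T$, and on the edges used for shrinking.
* **(E2)** For every blossom $B$ and every $x\in B$, the graph $G[B]$ has a matching $M_{B,x}$ of zero-slack edges that misses only $x$. Exactly $[x\notin S]$ of its edges leave each blossom $S\subseteq B$.

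If $b$ is the base of $B$, summing $y$ over $M_{B,x}$ and over the edges of $M$ inside $B$ gives

$$|M_{B,x}\setminus M|=Y_b-Y_x=\mathrm{ev}(x)-\mathrm{ev}(b).\tag{1}$$

**Lemma 3.1.** *The final labels satisfy the following.*

*(a) If $v$ has an even path of length at most $h$, then $\mathrm{ev}(v)\le h$.*

*(b) The level of a pair is $1+\min\mathrm{ev}(u)$, taken over the neighbors $u$ of the pair.*

*(c) For an upper vertex $a$, the sum $\mathrm{ev}(a)+\mathrm{lev}(a)$ is the least volume of an edge covering $aa'$.*

*(d) Every non-tree edge $uz$ of finite volume has $\mathrm{vol}(uz)-\mathrm{lev}(z)\ge\max\{\mathrm{ev}(u)+1,\mathrm{ev}(z)\}$.*

*Proof.* (a) Switching along the path gives a matching $N$ that misses only $v$. Blossoms have odd size, and nontrivial blossoms have nonnegative variables. Hence $h\ge y(N)-y(M)\ge Y_\rho-Y_v=\theta-Y_v$. For $\theta>h$, this forces $v$ to be outer with $\mathrm{ev}(v)\le h$.

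(b) A vertex $u$ becomes outer no later than time $\mathrm{ev}(u)$, so the claim follows from the grow rule.

(c) The edge whose shrinking makes $a$ outer attains the stated value. Conversely, let $uz$ cover $aa'$ and put $\theta=\mathrm{vol}(uz)/2$. Suppose the later of $u,z$ became outer at a time $\theta'>\theta$. At that time $y(uz)=2\theta'-\mathrm{ev}(u)-\mathrm{ev}(z)>1$, contrary to (E1). So both ends are outer by time $\theta$, and after the events of that time they share a blossom. That blossom contains $a$.

(d) We have $\mathrm{lev}(z)\le\mathrm{ev}(z)$, and $\mathrm{lev}(z)\le\mathrm{ev}(u)+1$ by (b). ∎

Let $uz$ attain the minimum in (c), where $z$ is in the subtree of $a'$, and let $g=\mathrm{lev}(z)-\mathrm{lev}(a)$. Then (c) and (d) give

$$\mathrm{ev}(a)\ge\max\{\mathrm{ev}(u)+1,\mathrm{ev}(z)\}+g,\qquad\text{and } g=0\text{ only if }z=a'.\tag{2}$$

### 3.2 Distributed Implementation

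**Lemma 3.2.** *In a hosted graph with $O(n)$ vertices, all labels of value at most $h$, and the tree up to level $h$, can be computed in $\tilde O(h)$ rounds. If $h\ge\sqrt n\ge D$, this can be done with congestion $\tilde O(h^{1/2}n^{1/4})$.*

*Proof.* Step $t=1,\dots,h$ determines the labels equal to $t$. It starts with the vertices of $\mathrm{ev}$-label $t-1$ informing their neighbors. By Lemma 3.1(b), this determines the pairs of level $t$.

*Common ancestors.* Divide the levels $1,\dots,t$ into blocks according to the binary expansion of $t$, largest block first. Only the last block is new, and we compute a heavy-path decomposition of its forest. Every root path then meets $O(\log^2n)$ heavy paths. Each vertex stores their names and the depths at which its root path leaves them, and it sends this list to its neighbors.

Two such lists determine the depth of a lowest common ancestor. A block of $2^i$ levels costs $\tilde O(2^i)$ rounds, and each vertex belongs to $O(\log n)$ blocks over time. So this part has total time $\tilde O(h)$ and congestion $\tilde O(1)$.

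*Signals.* Fix a parameter $s$. An end $z$ of a non-tree edge $uz$ knows its volume $w$ in step $t_0=\max\{\mathrm{ev}(u)+1,\mathrm{ev}(z)\}$. It sends a signal up the tree. The signal stops at the common ancestor of $u$ and $z$, or after $2s+1$ edges, whichever comes first.

The signal passes level $l$ in step $w-l$, which is possible by Lemma 3.1(d). An upper vertex $a$ that receives a signal from $a'$ in step $t$ sets $\mathrm{ev}(a)=t$, unless its label is already set.

Among simultaneous signals, a vertex keeps only one that goes highest. It forwards this signal only if it goes higher than every signal it forwarded before. A discarded signal is dominated by one of no larger volume, so nothing is lost. Each vertex forwards at most $2s+1$ signals.

*Checkpoints.* After every $s$-th step, each upper vertex $a$ learns by (T2) the least currently known volume $w$ of an edge covering $aa'$. If its label is still unset in step $w-\mathrm{lev}(a)$, it sets the label then.

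By Lemma 3.1(c), no label is set too early. Now consider the edge in (2). If $g\le s$, its signal, or one that dominates it, reaches $a$ in time. If $g>s$, a checkpoint occurs in one of the steps $t_0,\dots,\mathrm{ev}(a)-1$. By induction on $t$, all labels are correct.

For the first claim, take $s>h$, so that there are no checkpoints. For the second, take $s=h^{1/2}n^{1/4}$. The checkpoints then cost $\tilde O(h\sqrt n/s)=\tilde O(s)$ rounds in total. ∎

Without checkpoints, no message passes through $\rho$. In that case $\rho$ may be a virtual vertex obtained by identifying several free vertices.

## 4 Augmenting in Batches

This section proves Lemma 2.1. We assume that every free vertex has degree one and has its own matched neighbor. Section 4.3 arranges this.

Let $\lambda$ be the length of a shortest augmenting path. An *$i$-extension* of $M$ is a matching $N$ of size $|M|+i$ that covers every vertex covered by $M$. Its *excess* is $\mathrm{ex}(N)=|N\setminus M|-i\lambda$.

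Identify the free vertices into $\rho$ and run the search, stopping just before the first shrinking that involves $\rho$. Each free vertex has dual value $\theta$. Expanding $y(N)-y(M)$ shows that at every time $\theta$ of this run,

$$|N\setminus M|=2i\theta+\mathrm{sl}(N)+\sum_B y_B\big(|N\cap\partial B|-1\big).\tag{3}$$

Here $B$ ranges over the nontrivial blossoms. Each $|N\cap\partial B|$ is odd, and we call $B$ *violated* if this number is at least three.

By (E2), the final shrinking edge yields a $1$-extension for which the last two terms of (3) vanish. So the run stops at time $\lambda/2$. In particular, $\lambda=1+\min\mathrm{ev}(a)$ over the children $a$ of $\rho$.

Lemma 3.2 with doubling finds $\lambda$ and all relevant labels in $\tilde O(\lambda+D)$ rounds. The labels tell each vertex when it is inner or outer. At any time, the blossoms are the components of $T$ induced by the outer vertices.

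### 4.1 Restoring Monotonicity

Subdividing an edge by two new vertices, and extending the matching accordingly, does not change the number of remaining augmentations.

**Lemma 4.1.** *Given an extension $N$, in $\tilde O(\lambda)$ rounds one can subdivide edges of $N$, adding at most $6\,\mathrm{ex}(N)$ vertices, so that every augmenting path of the resulting matching has length at least $\lambda$.*

*Proof.* Take the duals at time $\lambda/2$, and obtain $\bar y$ by setting the variables of violated blossoms to zero. For $e\in N$, put $x_e=2\max\{0,-\bar y(e)\}$. This is an integer, because all events occur at multiples of $1/2$. Subdivide $e$ by $2x_e$ vertices, so that it contains $x_e$ non-matching edges.

We have $-y(e)\le\mathrm{sl}(e)$, and $k\le\frac32(k-1)$ for $k\ge3$. So (3) gives $\sum_e x_e\le3\,\mathrm{ex}(N)$.

An augmenting path in the new graph corresponds to an $N$-augmenting path $P$. Since $\bar y(e)\le1$ for all edges, its length is at least

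$$\bar y(P\setminus N)-\bar y(P\cap N)=\sum_S\bar y_S\big(|(N\oplus P)\cap\partial S|-|N\cap\partial S|\big).$$

Each end of $P$ contributes $\lambda/2$. Other singletons contribute zero, and blossoms that are not violated contribute nonnegative amounts. Hence the length is at least $\lambda$.

To compute $\bar y$, treat the $\lambda$ time intervals of length $1/2$ separately. Within one interval, the blossoms are disjoint trees of depth $O(\lambda)$. Each can name itself and count its leaving $N$-edges with congestion $O(1)$. Now apply (T1). ∎

In particular, augmenting along disjoint shortest paths does not decrease $\lambda$ and needs no subdivision.

### 4.2 Finding a Batch

**Lemma 4.2.** *Let $j\ge\log n$, $\lambda\ge j^7+j^3D$ and $\delta=\lfloor\lambda/j^7\rfloor$. In $\tilde O(\lambda)$ rounds, one can either find a $j$-extension of excess $O(\lambda/j^2)$, or conclude that no $j$-extension has excess at most $j\delta$.*

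*Proof.* Put

$$\tau=\lfloor\lambda/2\rfloor-j\delta,\qquad \Delta=4j^2\delta,\qquad L=\lfloor\tau/j^2\rfloor.$$

Then $L=\Theta(\lambda/j^2)$ and $L\ge2\Delta$. Suppose that a $j$-extension $N^*$ of excess at most $j\delta$ exists. We describe a procedure that then succeeds with probability $1/2-o(1)$. Whenever it succeeds, its output has the required excess. Repeating it $O(\log n)$ times proves the lemma.

**Step 1: Removing the old blossoms.** Call the current nontrivial blossoms at time $\tau$ *old*. Between times $\tau$ and $\lambda/2$, the blossoms containing a given old blossom gain total dual value at least $j\delta$. By (3), $N^*$ cannot violate all of them.

Inside each maximal blossom $B$ that is not violated, replace $N^*$ by the appropriate $M_{B,x}$. This does not increase the excess. So we may assume that $N^*$ violates no old blossom.

Let $B$ be an old blossom with base $b$. Every $v\in B-b$ has a *predecessor* $x\in B$ with $\mathrm{ev}(x)<\mathrm{ev}(v)$ that is equal or adjacent to $v'$:

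* If $v$ is lower, take the parent of $v'$.
* If $v$ is upper and $\mathrm{ev}(v)>\mathrm{lev}(v)$, take $v'$.
* Otherwise, (2) forces $g=0$ for the edge $uz$ that made $v$ outer. Take $u$.

Delete all edges inside $B$. Join each $v$ to its predecessor $x$ by a new path of $2(\mathrm{ev}(v)-\mathrm{ev}(x))$ edges, whose interior is hosted with $v'$. This turns $B$ into a tree.

A matching of this tree that covers all new vertices misses exactly one vertex of $B$, and each vertex of $B$ is missed by exactly one such matching. Use the one that misses $b$. Doing this for all old blossoms gives a graph $\hat G$ with a matching $\hat M$.

Give each original vertex its value $Y_v$ at time $\tau$. Along a new path from $x$, continue with the values $1-Y_x,\ Y_x-1,\ 2-Y_x,\ Y_x-2,\dots$, which end at $Y_v$. Then:

* free vertices have $Y=\tau$;
* matching edges $uv$ have $Y_u+Y_v=0$;
* non-matching edges have integer slack $1-Y_u-Y_v\ge0$, which is zero on new edges.

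The matching $N^*$ induces a $j$-extension $\hat N^*$ of $\hat M$. By (3), its slack is at most $j\lambda+j\delta-2j\tau\le\Delta$.

**Step 2: Cutting into slabs.** A *step* of an alternating walk traverses a non-matching edge $uv$ and then the matching edge at $v$, if there is one. We say that it moves from *position* $Y_u$ to position $-Y_v=Y_u-1+\mathrm{sl}(uv)$. A walk between free vertices moves from position $\tau$ to position $-\tau$.

Choose $o\in\{1,\dots,L\}$ uniformly at random. The *thresholds* are the numbers $o,o+L,\dots$ below $\tau$, and there are $O(j^2)$ of them. Delete each edge $uv$ of positive slack for which the interval $[Y_u,-Y_v]$ contains a threshold or the negative of one. This interval contains $\mathrm{sl}(uv)$ integers. So $\hat N^*$ survives with probability at least $1-\Delta/L\ge1/2$.

After the deletions, a walk that arrives at a position $\pm t$, for a threshold $t$, moves strictly below it and never returns. Positions decrease by at most one per step. Hence a walk between free vertices visits each position $\pm t$ exactly once.

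The *interface* $I_t$ consists of the matching edges whose ends have values $t$ and $-t$. Every augmenting path contains exactly two edges of $I_t$, and no alternating cycle contains one. So every $j$-extension drops exactly $2j$ edges of each interface.

Removing the interface edges splits the graph into *slabs*:

* The middle slab consists of the vertices with $-o<Y\le o$.
* For a threshold $t$ with next threshold $t^+$, a slab consists of the vertices with $t<Y\le t^+$ or $-t^+<Y\le-t$. For the last threshold we put $t^+=\infty$.

Each slab other than the middle one is bipartite, with sides given by the sign of $Y$.

**Step 3: An algebraic test.** A *restriction* deletes the ends of some interface edges. It is *feasible* if the remaining graph has a $j$-extension of slack at most $\Delta$.

Work over a field of characteristic two and sufficiently large polynomial size. Form the Tutte matrix $A$ of the remaining graph, with entry $1$ on matching edges and entry $\xi_e\zeta^{\mathrm{sl}(e)}$ on other edges. The $\xi_e$ are random, and $\zeta$ is an indeterminate. Let $U$ and $F$ be the sets of matched and free vertices.

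Steps of slack zero decrease the position, so $A[U]$ is invertible as a power series in $\zeta$. By the geometric series, the Schur complement

$$W=A[F]+A[F,U]\,A[U]^{-1}A[U,F]$$

sums the weights of the alternating walks between free vertices.

Let $Q$ be a random $|F|\times2j$ matrix. The minor summation formula and the Schur complement formula for Pfaffians (see [IW95]) give

$$\mathrm{Pf}(Q^{\top}WQ)\cdot\mathrm{Pf}A[U]=\sum_{X\subseteq F,\ |X|=2j}\det Q[X,\cdot]\cdot\mathrm{Pf}A[U\cup X].$$

The right side has one term for each $j$-extension. Different extensions give different monomials in $\xi$, and the degree in $\zeta$ is the slack. Moreover, $\mathrm{Pf}A[U]$ is a unit. By the Schwartz–Zippel lemma, with high probability a restriction is feasible exactly when

$$\mathrm{Pf}(Q^\top WQ)\not\equiv0\pmod{\zeta^{\Delta+1}}.\tag{4}$$

A union bound over the sequence of tests obtained with correct answers covers our adaptive use of (4).

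**Step 4: Choosing the crossing edges.** If the unrestricted graph is infeasible, the procedure fails. Otherwise we process the interfaces in increasing order of $t$, and restrict each to a minimal feasible set $X_t$. By Step 2, $|X_t|=2j$.

To find $X_t$, order $I_t$ by identifiers. Use binary search to find the shortest prefix that is feasible together with the edges chosen so far. Choose its last edge, and repeat until the prefix is empty. This takes $\tilde O(j)$ tests.

All sums are computed modulo $\zeta^{\Delta+1}$ by *sweeps*. A sweep starts at vertices of a common position $p$ and extends all walks step by step. A walk that is at $v$ after $i$ steps has slack $i-(p-Y_v)$, so $v$ is active in only $\Delta+1$ steps. If an initial value is a polynomial, its coefficient of $\zeta^s$ is injected in step $s$. By (T1), $2j$ sweeps over a range of $r$ positions take $\tilde O(r+j\Delta)$ rounds.

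First sweep from the free vertices, starting with the rows of $Q$. The positive end of each interface edge $e$ obtains a row vector $\phi_e$. Restricting interfaces of smaller threshold does not change $\phi_e$.

For a test at $I_o$, sweep from the positive ends of the kept edges, starting with their vectors $\phi_e$. This produces vectors $\chi_e$ at the negative ends. Reversing the last part of each walk shows that $Q^\top WQ=\sum_e\chi_e^\top\phi_e$, summed over the kept edges. A leader collects this sum over a BFS tree. The test costs $\tilde O(L+j^2\Delta+D)$ rounds.

For a later interface, let $X$ be the set chosen at the preceding one. The leader keeps the $2j\times2j$ matrix $\Omega$ of walk sums from the positive ends of $X$ to its negative ends. For $X=X_o$, one more group of sweeps provides it.

One group of sweeps from the negative ends of $X$ gives each edge $e$ of the current interface a column vector $\psi_e$. By reversal, this vector holds the walk sums from the positive end of $e$ to the positive ends of $X$. Therefore

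$$Q^\top WQ=\Phi^\top\Omega\,\Phi,\qquad\text{where }\Phi=\sum_{e\text{ kept}}\psi_e\phi_e .$$

So each test is a single aggregation, taking $O(j^2\Delta+D)$ rounds. Afterwards the leader replaces $\Omega$ by $\Gamma^\top\Omega\,\Gamma$, where $\Gamma$ has the columns $\psi_e$ for $e\in X_t$.

The total for this step is $\tilde O(\lambda+j^2L+j^5\Delta+j^3D)=\tilde O(\lambda)$.

**Step 5: Solving the slabs.** Keep the unchosen interface edges in the matching, and remove their ends from the slabs. Drop the edges of all sets $X_t$ from the matching.

By feasibility, each slab has $m$ disjoint augmenting paths of total slack at most $\Delta$. Here $m=j$ for the middle slab and $m=2j$ otherwise. Each of these paths has length at most $2L$ plus its slack.

Conversely, any $m$ augmentations in a slab cover all its newly freed vertices. In the last slab, this holds because those vertices and the original free vertices lie on opposite sides. So the slabs can be solved independently, and the union is a $j$-extension $\hat N$.

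Let $\omega=\lceil jL/\Delta\rceil$. Subdivide each non-matching edge of slack $s$ so that it has length $1+\omega s$. The initial matching $N_0$ of the slab now has an $m$-extension $N^\circ$ with

$$|N^\circ\setminus N_0|\le d_0:=4jL+(1+\omega)\Delta=O(jL).$$

Define $d_i=d_0(m+1)/(m-i+1)$ and $p_i=d_i/(m-i)$, so that $d_{i+1}=d_i+p_i$. Call (T4) with the increasing bounds $p_0,\dots,p_{m-1}$, augmenting after each call.

Suppose the matching $N_i$ after $i$ augmentations satisfies $|N^\circ\setminus N_i|\le d_i$. Then $N_i\oplus N^\circ$ contains $m-i$ disjoint augmenting paths, and one of them has length at most $p_i$. Augmenting along any path of length at most $p_i$ gives the same inequality for $i+1$. Paths found ahead of schedule obey even smaller bounds. So the calls produce all $m$ augmentations.

Their total length, and the running time, are $O(\sum_i p_i)=O(md_0)=O(j^2L)=O(\lambda)$. The resulting slack in a slab is at most $md_0/\omega=O(j\Delta)$. Hence $\mathrm{sl}(\hat N)=O(j^3\Delta)=O(\lambda/j^2)$.

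**Step 6: Lifting.** Suppose that $\hat N$ leaves an old blossom $B$ with base $b$ at $x\ne b$. Then it uses $\mathrm{ev}(x)-\mathrm{ev}(b)$ non-matching edges of the tree that replaced $B$. By (1), $G[B]$ has an even path from $b$ to $x$ of at most that length. Find one by adding a free pendant vertex at $x$ and applying (T4).

Doing this in all old blossoms gives a $j$-extension $N$ of $M$ with

$$|N\setminus M|\le|\hat N\setminus\hat M|=2j\tau+\mathrm{sl}(\hat N).$$

Its excess is therefore $O(\lambda/j^2)$. ∎

### 4.3 Proof of Lemma 2.1

Let $\lambda_0=j^7+j^3D$. Apply (T5) with $\varepsilon=1/(j\lambda_0)$, which takes $\tilde O(j^{32}D^4)$ rounds. Attach to each free vertex $f$ a new path $f,f_1,f_2$, and match $f$ with $f_1$. This gives the assumed form and preserves the number of remaining augmentations. Now repeat the following while $\lambda\le n/j^9$.

1. If $\lambda<\lambda_0$, augment along shortest paths by (T4).
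2. Otherwise apply Lemma 4.2. If it returns an extension, adopt it and apply Lemma 4.1.
3. If it returns none, augment along shortest paths until $\lambda$ has increased by more than $\delta$.

The value $\lambda$ never decreases. Rule 1 is applied at most $\varepsilon n$ times, at a total cost of $\tilde O(n/j)$.

As long as the graph has at most $4n$ vertices, at most $2n/\lambda$ augmentations remain. So rule 2 succeeds $O(n/(j\ell))$ times while $\lambda\in[\ell,2\ell)$. Over all these ranges, it costs $\tilde O(n/j)$ rounds and adds $O(n\log n/j^3)<n$ vertices. We start with at most $3n$ vertices, so the bound $4n$ persists.

Rule 3 performs fewer than $j$ augmentations. Otherwise the first $j$, each of length at most $\lambda+\delta$, would give a $j$-extension of excess at most $j\delta$. The rule multiplies $\lambda$ by at least $1+j^{-7}$, so it is applied $\tilde O(j^7)$ times. Its total cost is $\tilde O(j^7\cdot j\cdot n/j^9)=\tilde O(n/j)$.

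At the end, at most $2j^9$ augmentations remain. Undoing the subdivisions and removing the attached paths does not increase this number. ∎

## 5 Finding a Single Augmenting Path

This section describes the algorithm for Lemma 2.2. Its parameters are

$$H=n/\alpha,\qquad h=n/\alpha^2,\qquad R=n/(\alpha^5D).$$

We first reduce to one free vertex $\rho$.

1. For every node $v$, add a matched pair $v^-v^+$. Join $v^-$ to $p^+$, where $p$ is the parent of $v$ in a BFS tree. If $v$ is the BFS root, join $v^-$ to a new vertex $\rho$ instead.
2. Give every free vertex $f$ a new mate $f^*$, adjacent to $f^+$.
3. Attach $H$ triangles at $\rho$, each containing a new matched pair.

A path from $\rho$ can enter the original graph only through an edge $f^*f$. Considering its last stretch in the original graph shows two things. An original vertex has an even path in the new graph exactly when it had one before. A vertex $f^*$ has an even path exactly when an original augmenting path ends at $f$, and the last stretch is such a path.

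So it suffices to find all vertices that have an even path, and to construct a path to any requested one. From now on, $G$ and $M$ denote the new graph and matching. The graph has $\bar n=O(n)$ vertices.

### 5.1 States

**Definition 5.1 (State).** A *state* consists of a tree $T$, built from $\rho$ by attaching matched pairs, and an integer *stamp* on each *marked* vertex of $T$. The root and all lower vertices are marked. For each upper vertex $a$:

* **(S1)** The parent of $a$ is marked and has a smaller stamp than $a'$.
* **(S2)** If $a$ is marked, it has a *witness*. This is an edge covering $aa'$, whose ends have smaller stamps than $a$, and whose tree path is fully marked.

Unmarked vertices of $T$ are *odd*. In Sections 5 and 6, the *blossoms* are the components of $T$ induced by the marked vertices. A state *extends* another if it is obtained by adding pairs and marks.

An odd vertex has exactly two tree neighbors, and both are marked. So contracting the blossoms gives a tree in which blossoms and odd vertices alternate. No edge of $M$ leaves the blossom of $\rho$, and exactly one leaves each other blossom.

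By (S1) and (S2), the smallest stamp in the subtree of an upper vertex $c$ is that of $c'$. Applying this to the children of an upper vertex $a$ other than $a'$ gives:

* **(S3)** If a tree path contains an upper vertex $a$, and its ends have smaller stamps than $a$, then it contains both $aa'$ and the parent edge of $a$.

Lemma 3.2 produces a state that marks every vertex with an even path of length at most the search radius. To see this, give each labeled vertex the stamp $2\,\mathrm{ev}(v)$, plus one if it is upper. Then use (T2) to mark, with a larger stamp, the odd vertices on the tree paths of edges between labeled vertices. Property (S1) is immediate, and (S2) follows from (2).

**Definition 5.2 (Conforming Matching).** A matching *conforms* to a state if it misses exactly one vertex, that vertex is marked, it agrees with $M$ outside $T$, and each of its other edges is a tree edge or lies inside a blossom.

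A conforming matching also conforms to every extension of the state.

**Lemma 5.1.** *Given a marked vertex $w$, a conforming matching $N_w$ that misses $w$ can be computed in $\tilde O(\sqrt{nD})$ rounds.*

*Proof.* Match each odd vertex on the root path of $w$ to its parent, and each other odd vertex to its child. It remains to match each blossom internally, except for one prescribed vertex.

A *chord* is a non-tree edge inside a blossom. Order the chords by the larger stamp of their ends, breaking ties by identifiers. The *time* of a tree edge is the first chord that covers it, which (T2) computes. By (S2) and (S3), every tree edge inside a blossom has a time. A *cluster* is a component formed by the tree edges of time at most some value.

We claim that each chord $e$ closes an odd cycle, or a loop, once the clusters of the earlier chords are contracted. Consider an upper vertex $a$ in a blossom. The first chord whose tree path contains $a$ comes no later than the witness of $a$. By (S3), it covers both $aa'$ and the parent edge of $a$, so these two edges have the same time. The edges of time $e$ therefore come in pairs, which proves the claim.

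We now solve the following task recursively: match a cluster $C$ internally, except for a given vertex $x$. Root $T[C]$ at a centroid $c$, and let $\mu(v)$ be the latest time on the path from $c$ to $v$. Contract every tree edge whose time is earlier than the value of $\mu$ at its end farther from $c$. The resulting nodes are $c$ and the maximal clusters that avoid $c$. Each of those clusters has at most $|C|/2$ vertices.

By the claim, the nodes with $\mu=e$ form the interior of an ear. The ear consists of $e$ and the tree edges of time $e$. It has an even number of interior nodes, and its ends are $c$ or lie on earlier ears. This is an odd ear decomposition in the sense of Lovász [LP86].

Match consecutive interior nodes of every ear, so that only $c$ is missed. Starting from the node of $x$, repeatedly follow the matched edge and then the next edge of the same ear. This path runs along each ear in one direction and leaves it only for an earlier ear or for $c$. It is thus a simple alternating path to $c$, and we switch along it.

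Now the node of $x$ is missed, and every other node has exactly one covered vertex. We recurse in all nodes in parallel.

There are $O(\log n)$ levels of recursion. Each uses (T2) for $\mu$ and for the positions on the ears. It uses (T3), on two copies of each node, to trace the alternating path. ∎

**Lemma 5.2.** *Let $Z$ be the union of the nodes on a path of the contracted tree between two blossoms, possibly equal. If a conforming matching $N$ misses a vertex of $Z$, then no edge of $N$ leaves $Z$.*

*Proof.* Blossoms have odd size, by the preceding proof. Remove an edge of the contracted tree between an odd vertex and a blossom. The side of the blossom has odd size, and the other side has even size. No other edge of $N$ joins the two sides. By parity, $N$ therefore matches each odd vertex in the direction away from the missed vertex. The lemma follows. ∎

### 5.2 Waves

An edge is *active* if it joins a marked vertex to a vertex outside $T$, or if it joins two different blossoms.

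**Lemma 5.3.** *If an even path has no active edge, then its last vertex is marked.*

*Proof.* A non-matching edge of the path that leaves a blossom must end at an odd vertex. The path then enters the next blossom through its unique leaving matching edge. Since the path is simple, it never leaves a blossom through such an edge. So the path stays in $T$ and reaches odd vertices only by non-matching edges. ∎

A *wave* processes all active edges simultaneously. It attaches each pair outside $T$ that has a marked neighbor, using the edge of least identifier. It also marks the tree paths of all edges that had two marked ends at the start of the wave. All new marks get one new, largest stamp.

A wave yields an extension. If it marks nothing, then by Lemmas 5.1 and 5.3 the marked vertices are exactly those that have an even path.

**Lemma 5.4.** *If an extension of a state $\Sigma$ has $k$ new marked vertices, then $2k$ waves from $\Sigma$ mark all of them.*

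*Proof.* Let $E'$ consist of $M$, the extended tree, and one witness for each marked upper vertex. For old vertices, use their old witnesses. By Lemma 5.1 applied to $(V,E')$, every marked vertex of the extension has an even path in $E'$.

Matching edges, old tree edges and old witnesses are never active. At most $k$ edges of $E'$ remain. Each is active in at most two waves: once with an end outside the tree, and once with both ends marked. So after at most $2k$ waves, a state occurs in which no edge of $E'$ is active. Apply Lemma 5.3. ∎

The next lemma uses a growing version of the segment decomposition of a tree (compare [DG19]).

**Lemma 5.5.** *For every $d\ge1$, any $p$ runs of $R$ waves, interleaved with arbitrary extensions, can be executed in $\tilde O\big(p(\sqrt n+D)+pR(d+D)+n/d\big)$ rounds in total.*

*Proof.* At the start of each run, compute depths by (T2). Call a vertex *primary* if its depth is divisible by $d$ and it has a descendant $d$ edges below it. These downward paths are edge-disjoint, so there are $O(n/d)$ primary vertices.

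The *skeleton* is the union of $\rho$ and the root paths of the primary vertices. Cutting it at the primary and branching vertices gives *segments* of at most $d$ edges. Every vertex has a nearest skeleton ancestor, its *anchor*, within distance $2d$.

Before each wave, $O(d)$ local rounds recompute this structure. They also give every vertex its nearest $2d$ ancestors and the location of its anchor, which it sends to its neighbors. New segments are broadcast, so all nodes know the tree of segments. Since $T$ only grows, only $O(n/d)$ segments ever appear.

The ends of an edge can now divide its tree path into full segments and a constant number of short pieces. Each short piece goes up from one end for at most $3d$ edges, or goes down from an anchor to the end of its segment. Requests to mark short pieces are merged by taking minima of depths, and they are served in $O(d)$ rounds.

Requested full segments that were not announced before are collected and broadcast over a BFS tree, with duplicates removed. If there are $k$ of them, this costs $O(D+k)$ rounds. Each segment is announced at most once. ∎

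### 5.3 Incorporating a Path

**Lemma 5.6.** *Given a state and any matching $N$ that misses only $w$, an extension that marks $w$ can be computed in $\tilde O(\sqrt{nD})$ rounds.*

*Proof.* Let $P$ be the path from $\rho$ to $w$ in $M\oplus N$. Cut $P$ at its vertices in $T$, and discard the pieces that are tree edges. The remaining pieces are *links* between two vertices of $T$, and possibly a final *tail*. Their interiors are disjoint and lie outside $T$.

We first mark vertices of $T$ until every link with two marked ends has a fully marked tree path between its ends. Process a centroid decomposition of $T$ from the bottom up. Consider a component $C$ with centroid $c$, and suppose that the property holds inside each component of $C-c$. Form the following digraph on $C$.

* Each vertex has an arc of weight zero to its tree neighbor toward $c$.
* A link with ends $u,v\in C$, where $v$ is marked, gives an arc $u\to v$ of weight one.
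* The sources are the ends of those links in $C$ that have two marked ends and whose tree path contains $c$.

Compute distances by (T3), simulating each arc of weight one along its link. Mark all reached vertices, with new stamps that increase with the distance. The reached set is empty or a subtree containing $c$.

This establishes the property for $C$. A link whose ends were both marked before either supplies sources or lies in a component of $C-c$. If a link has two marked ends and one of them is new, then both ends are reached.

Each newly marked vertex $a$ lies on the tree path of a link whose ends have smaller stamps. This is clear at distance zero. At distance $i>0$, the vertex $a$ lies between $v$ and $c$ for some arc $u\to v$ of weight one, where $u$ has distance $i-1$. It does not lie between $u$ and $c$, so it lies between $u$ and $v$.

After all $O(\log n)$ levels, consider each link or tail that has a marked end in $T$. Attach its pairs as a path at its earliest marked end. Give its lower vertices stamps directly after both the stamp of that end and all old stamps. We leave gaps between the new stamps for this purpose.

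If both ends of a link are marked, also mark its upper vertices, with a last stamp. The one remaining non-tree edge of the link is a witness for these vertices and for those that were marked on account of the link.

The result is a state in which no edge of $P$ is active. By Lemma 5.3, $w$ is marked. ∎

### 5.4 The Algorithm

The algorithm runs for at most $\tilde O(n/R)$ iterations. For each iteration $i$, draw in advance an independent sample $S_i$ of $\Theta((n/R)\log n)$ random vertices.

**Tables.** Let $N$ be a matching that misses only $r$. A *table for $N$ of radius $\ell$* stores one state for each sampled vertex $q\ne r$. This state is computed by Lemma 3.2 with radius $\ell$, in the graph $G-r-q$, with the $N$-mate of $q$ as its root. If it marks a vertex $z$, then Lemma 5.1 gives a matching of $G$ that misses exactly $r$, $q$ and $z$.

We start by computing a table for $M$ of radius $H$. We then run two waves from the trivial state, so that the blossom of $\rho$ has at least $2H$ vertices.

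A blossom is a *giant* if it has at least $H/2$ vertices. To *register* a giant, choose a vertex $r$ in it, compute $N_r$, and compute a table for $N_r$ of radius $2h$. A blossom that contains a registered giant inherits its matching and table, choosing one if there are several.

For an unmarked sampled vertex $q$, we use two kinds of attempts. An attempt is abandoned if a vertex it needs does not exist.

**Exchange attempt.** Choose two random vertices. If both lie in $T$, choose a random odd vertex $a$ on the tree path between them. If the table for $M$ marks $a$ for $q$, obtain a matching $N'$ that misses $\rho$, $q$ and $a$.

The difference $N_{a'}\oplus N'$ contains two paths, with ends $a',\rho,q,a$. If the path from $a'$ ends at $q$ or $a$, switch $N_{a'}$ along it. Otherwise, switch $N_{a'}$ along the path from $a$ to $q$ and add the edge $aa'$. In both cases, we obtain a matching that misses only $q$ or only $a$.

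**Giant attempt.** Let $X$ be a giant with inherited matching $N$. Choose a vertex $z$ that has a neighbor in $X$ and that the table of $X$ marks for $q$. The resulting matching, compared with $N$, gives an $N$-alternating path from $q$ to $z$ that starts and ends with edges of $N$.

If this path avoids $X$, extend it by an edge into $X$. Cut it at its first vertex $x\in X$. By Lemma 5.2, its last edge is not in $N$. Switch $N$ along this path, and replace the edges inside $X$ by those of $N_x$. We obtain a matching that misses only $q$.

**Iteration $i$.**

1. Register every giant that has no table.
2. For each unmarked $q\in S_i$, make $\Theta(\alpha^3\log n)$ exchange attempts, and one giant attempt per giant. Apply Lemma 5.6 to each resulting matching, always starting from the current state.
3. If one of these extensions has at least $R/4$ new marked vertices, adopt it. Otherwise run $R$ waves, and stop if one of them marks nothing.

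## 6 The Analysis of the Augmenting Path Algorithm

For distinct $u,v\in T$, let $k(u,v)$ be the number of odd vertices on the tree path between them, including its ends. Define

$$\varphi(u,v)=\begin{cases}\log_2(4\bar n)&\text{if }u\notin T\text{ or }v\notin T,\\ \log_2(2k(u,v))&\text{if }k(u,v)\ge1,\\ 0&\text{if }k(u,v)=0.\end{cases}$$

Let $\Psi$ be the sum of $\varphi$ over all unordered pairs. Then $0\le\Psi=O(n^2\log n)$, and no term increases under an extension. A term drops by at least one when both of its vertices come to lie in $T$, or when a positive value $k(u,v)$ falls to at most half.

**Lemma 6.1.** *Let $\Sigma$ be the state at the start of iteration $i$. Suppose that each of the next $R$ waves from $\Sigma$ would mark a vertex, and that together they would decrease $\Psi$ by less than $hH/2$. Then, with high probability, the iteration adopts an extension.*

*Proof.* Let $\Sigma^+$ be the state after these $R$ waves. Call a vertex *deep* if it is unmarked after $R/2$ of them. By Lemma 5.4, an extension that marks a deep vertex has more than $R/4$ new marks. So it suffices that some attempt produces a matching that misses only a deep vertex.

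At least $R/2$ deep vertices are marked in $\Sigma^+$. The sample $S_i$ has not influenced $\Sigma$, so with high probability it contains such a vertex $q$.

Let $B_0,a_1,B_1,a_2,\dots$ be the path in the contracted tree of $\Sigma^+$ from the blossom $B_0\ni q$ to the blossom of $\rho$. Each $a_l$ is odd in $\Sigma^+$ and hence deep. Put $Z_0=\emptyset$ and $Z_l=Z_{l-1}\cup B_{l-1}\cup\{a_l\}$.

Let $s$ and $t$ be the first indices with $|Z_s\cup B_s|\ge H$ and $|Z_t\cup B_t|\ge2H$. They exist because the blossom of $\rho$ is large. We have $|Z_s|\le H$ and $|Z_t|\le2H$.

*Case 1: $|Z_s|\ge h$.* We first show that the table for $M$ marks $a_l$ for $q$ whenever $1\le l\le t$. Apply Lemmas 5.1 and 5.2 in $\Sigma^+$. They show that $Z_l-a_l$ has an internal matching that misses only $q$. The restriction of $M$ to this set misses only $a_l'$.

So $Z_l$ contains an $M$-alternating path from $q$ to $a_l$ that starts and ends with matching edges. It avoids $\rho$ and has length at most $H$. Removing $q$ gives the required even path from $q'$.

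Now consider the pairs with $u\in Z_s$ and $v\in(Z_t\cup B_t)\setminus Z_s$. There are at least $hH$ of them. In $\Sigma^+$, the tree path of each contains $a_s$, and all its odd vertices are among $a_1,\dots,a_t$.

For at least half of these pairs, $\varphi$ drops by less than one. Such a pair already lies in the tree of $\Sigma$, and more than half of the odd vertices on its tree path remain odd in $\Sigma^+$. Thus each exchange attempt for $q$ chooses one of $a_1,\dots,a_t$ with probability $\Omega(hH/n^2)=\Omega(\alpha^{-3})$. With high probability some attempt does so, and both of its possible outcomes are deep.

*Case 2: $|Z_s|<h$.* Then $|B_s|>H-h\ge H/2$. Partition $B_s$ into blossoms of $\Sigma$ and single remaining vertices, and let $X$ be a largest class.

At least $|B_s|\,|B_s\setminus X|/2$ pairs lie in different classes, and $\varphi$ drops by at least one for each of them. Hence $|B_s\setminus X|<2h$ and $|X|>H-3h\ge H/2$. So $X$ is a giant of $\Sigma$.

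Its inherited matching $N$ conforms to $\Sigma^+$ and misses some $r\in X$. By Lemma 5.2, no edge of $N$ leaves $Z_s\cup B_s$. The same holds for a conforming matching of $\Sigma^+$ that misses $q$. Their symmetric difference gives an even $N$-alternating path from $r$ to $q$ inside $Z_s\cup B_s$.

Fewer than $3h$ vertices follow the last vertex of this path in $X$. Let $z$ be the first of them. The edge from $X$ to $z$ is not in $N$, again by Lemma 5.2. Reading the rest of the path backward shows that the table of $X$ marks $z$ for $q$. So the giant attempt for $X$ and $q$ is not abandoned, and it produces a matching that misses only $q$. ∎

*Proof of Lemma 2.2.* At most $O(n/R)$ iterations adopt an extension. By Lemma 6.1, every other iteration except the last decreases $\Psi$ by at least $hH/2$, so there are $\tilde O(\alpha^3)$ of those. Hence $\tilde O(n/R)$ iterations suffice.

When the algorithm stops, exactly the vertices with an even path are marked. If some $f^*$ is marked, then $M\oplus N_{f^*}$ contains an even path to it, and (T2) extracts the augmenting path. Otherwise the original matching is maximum.

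It remains to count rounds. The total number of sampled vertices is

$$\sigma=\tilde O\big((n/R)^2\big)=\tilde O(\alpha^{10}D^2).$$

*Tables.* Giants are disjoint from all earlier registered giants when they are registered, so there are $O(\alpha)$ registrations. We have $h\ge\sqrt n\ge D$. By Lemma 3.2 and (T1), all tables together cost

$$\tilde O\big(H+\sigma H^{1/2}n^{1/4}+\alpha(h+\sigma h^{1/2}n^{1/4})\big)=\tilde O\big(n/\alpha+\alpha^{10}D^2n^{3/4}\big).$$

*Attempts.* There are $\tilde O(\sigma\alpha^3)$ attempts, each costing $\tilde O(\sqrt{nD})$ rounds. Their total cost is $\tilde O(\alpha^{13}D^{5/2}\sqrt n)$.

*Waves.* By Lemma 5.5 with $d=\alpha$, the waves cost

$$\tilde O\big(\alpha^3\sqrt n+\alpha^3R(\alpha+D)+n/\alpha\big).$$

The hypothesis gives $\alpha^{11}D^2\le n^{1/4}$, so each of the three totals is $\tilde O(n/\alpha)$. ∎

## References

[AK20] M. Ahmadi, F. Kuhn. Distributed maximum matching verification in CONGEST. DISC 2020. arXiv:2002.07649.

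[AKO18] M. Ahmadi, F. Kuhn, R. Oshman. Distributed approximate maximum matching in the CONGEST model. DISC 2018.

[CLL13] H. Y. Cheung, L. C. Lau, K. M. Leung. Graph connectivities, network coding, and expander graphs. SIAM J. Comput., 2013.

[DG19] M. Dory, M. Ghaffari. Improved distributed approximations for minimum-weight two-edge-connected spanning subgraph. PODC 2019. arXiv:1905.10833.

[Edm65] J. Edmonds. Paths, trees, and flowers. Canad. J. Math., 1965.

[FGL+21] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. FOCS 2021. arXiv:2012.15675.

[FMU22] M. Fischer, S. Mitrović, J. Uitto. Deterministic $(1+\varepsilon)$-approximate maximum matching with $\mathrm{poly}(1/\varepsilon)$ passes in the semi-streaming model and beyond. STOC 2022.

[FN18] S. Forster, D. Nanongkai. A faster distributed single-source shortest paths algorithm. FOCS 2018. arXiv:1711.01364.

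[Gab17] H. N. Gabow. The weighted matching approach to maximum cardinality matching. Fundamenta Informaticae, 2017.

[Gha15] M. Ghaffari. Near-optimal scheduling of distributed algorithms. PODC 2015.

[GZ22] M. Ghaffari, G. Zuzic. Universally-optimal distributed exact min-cut. PODC 2022. arXiv:2205.14967.

[HK73] J. Hopcroft, R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. SIAM J. Comput., 1973.

[IKY24] T. Izumi, N. Kitamura, Y. Yamaguchi. A nearly linear-time distributed algorithm for maximum cardinality matching. arXiv:2311.04140. Conference version in SODA 2024.

[IKY25] T. Izumi, N. Kitamura, Y. Yamaguchi. Forgetting alternation and blossoms: a new framework for fast matching augmentation and its applications to sequential/distributed/streaming computation. arXiv:2511.08210.

[IW95] M. Ishikawa, M. Wakayama. Minor summation formula of Pfaffians. Linear and Multilinear Algebra, 1995.

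[KI22] N. Kitamura, T. Izumi. A subquadratic-time distributed algorithm for exact maximum matching. IEICE Trans. Inf. Syst., 2022. arXiv:2104.12057.

[Lov79] L. Lovász. On determinants, matchings, and random algorithms. FCT 1979.

[LP86] L. Lovász, M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[MV80] S. Micali, V. V. Vazirani. An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs. FOCS 1980.

[Pel00] D. Peleg. *Distributed Computing: A Locality-Sensitive Approach*. SIAM, 2000.

[Sen26] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.7.2.

[UY91] J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput., 1991.
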